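\documentclass{elsarticle}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}

\begin{document}

\begin{frontmatter}

\title{Global dynamics of strong altruism in Hamilton's model with biparental mating and additive diploid inheritance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Strong altruism can evolve in randomly formed groups if every offspring has two different parents from the same group. Fontanari and Santos showed this by a local stability analysis of a haploid model with two strategies, and asked whether it holds for quantitative traits in diploids. We answer the question for additive traits, infinitely many groups of size $n\ge3$, and selection of any strength. We first bound the response of the mean trait above and below by optimal multiples of its variance. It follows that wherever cooperation is the only linearly stable pure state of the haploid model, a diploid population fixes the most altruistic allele present at every locus, for any number of loci and alleles, any positive recombination rates and any initial state. For unlinked loci of sufficiently small effect, altruistic alleles fix if the amplification factor exceeds $(n-1)(2n-3)$ and are lost if it is smaller, whatever the cost $c\le1$. This holds for all initial states in Hardy--Weinberg and linkage equilibrium, and for every initial state if $n\ge4$ and $c<1$. Polygenic altruism can thus originate without the restriction $c<1/(2n-3)$ of the haploid model.
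\end{abstract}

\end{frontmatter}

\section{Introduction}

An individual who pays a cost to help her group, and receives no share of that help, is called a strong altruist. The group selection models of Hamilton \cite{Hamilton} and Wilson \cite{Wilson} led to the view that such behavior cannot spread when groups are assembled at random in every generation. Fontanari and Santos \cite{FS} found that this verdict depends on the mode of reproduction. They considered haploid cooperators and defectors in groups of size $n$, where a cooperator pays a cost $c$ and gives a total benefit $rc$ to her companions, and they required the two parents of an offspring to be different members of one group. Linear stability of the two pure states then divides the $(c,r)$ plane into a region C where only cooperation is stable, a region D where only defection is stable, and a bistable region. Rare cooperators invade only in region C, which requires $c<1/(2n-3)$.

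That analysis is local, and it concerns a single gene that switches the behavior on or off. Its authors close by asking whether their conclusions survive when the organisms are diploid and altruism is a quantitative trait. There is reason to expect the genetics to matter. Wilson and Dugatkin \cite{WD} argued that continuous variation eases the origin of altruism, and control by several genes was found to favor altruism in a metapopulation model with limited migration \cite{Kulich}.

The classical convergence theorems for multilocus systems do not settle the question. They assume random mating and constant fitnesses that are additive across loci \cite{Ewens}, or else weak epistasis or weak selection \cite{NHB}. In the present model, reproductive success is nonlinear and frequency dependent even when the trait is additive, selection may be strong, and the genotypes of mates are correlated. Neither Hardy--Weinberg proportions nor linkage equilibrium are preserved.

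Here we answer the question for additive traits, in the limit of infinitely many groups of size $n\ge3$. Our main tool is an exact formula that writes the response to selection as an average of selection coefficients, one for each group. We prove that, among all possible groups, the coefficient is smallest for one cooperator among defectors and largest for one defector among cooperators. The two local conditions of \cite{FS} therefore control every distribution of the trait. In region C we deduce fixation of the most altruistic alleles from every initial state, for any additive diploid architecture with positive recombination rates, and in region D we deduce their loss.

We then show that the bistable region collapses to the line $r=(n-1)(2n-3)$ when the loci are unlinked and have sufficiently small effects. Above this line, arbitrarily rare altruistic alleles go to fixation at any admissible cost. The result covers every initial state if $n\ge4$ and $c<1$. In the remaining cases ($n=3$ or $c=1$) it covers all initial states in Hardy--Weinberg and linkage equilibrium.

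Section \ref{sec:mod} describes the life cycle and the genetics. Section \ref{sec:det} derives the bounds on the response to selection and applies them to haploid and diploid populations. Section \ref{sec:poly} treats loci of small effect, and Section \ref{sec:disc} discusses the results and their limits. In \ref{app} we obtain the exact threshold for loci of small effect in a dioecious population started in Hardy--Weinberg and linkage equilibrium. Each theorem is stated at the end of the argument that proves it.

\section{Model}\label{sec:mod}

Fix $n\ge3$, $0<c\le1$ and $r>1$, and write
\[
N=n-1,\qquad b=\frac{rc}{N},\qquad a=b+c .
\]
Each individual has a trait $z\in[0,1]$ and contributes $cz$ to the public goods. Defectors and cooperators are the extremes $z=0$ and $z=1$. In every generation, infinitely many groups are formed by drawing $n$ individuals independently from the offspring pool. The fitness of member $i$ and the fitness of her group are
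\begin{equation}\label{fit}
f_i=1-cz_i+b\sum_{j\ne i}z_j,\qquad \pi=\sum_if_i=n+c(r-1)\sum_iz_i .
\end{equation}
Note that $f_i-f_j=a(z_j-z_i)$. We have $f_i>0$ unless $c=1$, $z_i=1$ and all the other traits are zero. Hence any two members have positive total fitness, and $\pi-f_i>0$.

Reproduction follows the biparental mode of \cite{FS}. A group sends on average $\pi$ offspring to the pool. The first parent of an offspring is member $i$ with probability $p_i=f_i/\pi$, and the second is drawn from the remaining members in proportion to fitness. Put $\psi(p)=p/(1-p)$ and $\psi_i=\psi(p_i)$. The mean number of offspring of the pair $\{i,j\}$ is then
\begin{equation}\label{J}
J_{ij}=f_i\psi_j+f_j\psi_i,\qquad \sum_{i<j}J_{ij}=\pi .
\end{equation}
The $\psi_i$ and $J_{ij}$ are smooth functions on $[0,1]^n$.

Let $\E$ denote expectation over independent draws from the pool. We write $\bar z$ and $\sigma^2$ for the mean and variance of the trait, $d=z-\bar z$ for the deviation from the mean, and $w=1+c(r-1)\bar z\in[1,r]$ for the mean fitness. A subscript $t$ indicates the generation when needed. If $P$ is the distribution of genotypes in the pool, the parents of a random offspring, listed in random order, have density
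\begin{equation}\label{omega}
\omega(z_1,z_2)=\frac{N}{2w}\,\E[J_{12}\mid z_1,z_2]
\end{equation}
with respect to $P\otimes P$. The function $J_{12}$ is Lipschitz and equals $2w/N$ at $(\bar z,\dots,\bar z)$. Hence there is a constant $\Lambda=\Lambda(n,c,r)$ such that
\begin{equation}\label{lip}
\omega\le\Lambda,\qquad |\omega-1|\le\Lambda\left(|d_1|+|d_2|+\E|d|\right).
\end{equation}
Moreover, any two genotypes of positive frequency mate with positive probability. Indeed, if their group is completed with copies of the one with the larger trait, all fitnesses are positive.

We say that inheritance obeys the \emph{midparent rule} if the expected trait of an offspring, given its parents, is the average of their traits. The haploid model of \cite{FS}, in which $z\in\{0,1\}$ and the offspring copies a random parent, obeys this rule.

So does the \emph{additive diploid model}, defined as follows. There are finitely many loci, each with finitely many alleles. An individual carries two haplotypes, and her trait is the sum of the effects of all her alleles. We require $z\in[0,1]$ for every genotype that can be formed from these alleles. Alleles of equal effect at a locus are identified, and alleles absent from the initial population are discarded. A gamete takes a random set of loci from one parental haplotype and the remaining loci from the other. The law of this set is fixed, and a set and its complement are equally likely. Two different loci $\ell$ and $k$ come from different haplotypes with probability $\theta_{\ell k}$, which we assume positive (completely linked loci count as a single locus). An offspring receives one gamete from each parent, independently, and there is no mutation.

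We say that \emph{altruism fixes} if the frequency of the allele of largest effect tends to one at every locus. We say that \emph{altruism is lost} if the same holds for the alleles of smallest effect. Finally, let $\epsilon_\ell$ be the difference between the largest and smallest effects at locus $\ell$, and let $\epsilon=\max_\ell\epsilon_\ell$. Since $z\in[0,1]$,
\begin{equation}\label{eps}
2\sum_\ell\epsilon_\ell\le1,\qquad\text{and so}\qquad 2\sum_\ell\epsilon_\ell^2\le\epsilon .
\end{equation}

\section{Deterministic dynamics}\label{sec:det}

We begin with the change $\Delta\bar z$ of the mean trait in one generation, in the manner of Price \cite{Price}, assuming only the midparent rule. Summed over the offspring of a group, the deviations of the first parents have mean $\sum_if_id_i$. By independence, $\E\sum_if_id_i=-nc\sigma^2$. The corresponding sum for the second parents exceeds $\sum_if_id_i$ by
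\[
\pi\sum_{i\ne j}\frac{p_ip_j}{1-p_i}(z_j-z_i)
=\pi\sum_{i<j}\psi_i\psi_j(p_i-p_j)(z_j-z_i)
=a\sum_{i<j}\psi_i\psi_j(z_i-z_j)^2 .
\]
Since $\E\pi=nw$, averaging over the two parents gives
\[
nw\,\Delta\bar z=-nc\sigma^2+\frac a2\,\E\sum_{i<j}\psi_i\psi_j(z_i-z_j)^2 .
\]
For each group, define
\begin{equation}\label{K}
s^2=\frac{1}{nN}\sum_{i<j}(z_i-z_j)^2,\quad
K=\frac{\sum_{i<j}\psi_i\psi_j(z_i-z_j)^2}{\sum_{i<j}(z_i-z_j)^2},\quad
S=-c+\frac{aN}{2}K ,
\end{equation}
with $K=1/N^2$ if all traits are equal. As $\E s^2=\sigma^2$, we obtain the exact formula
\begin{equation}\label{resp}
w\,\Delta\bar z=\E\left[s^2S\right].
\end{equation}
We call $S$ the selection coefficient of the group.

\subsection{Bounds on the response to selection}

Our aim is to find the extreme values of $S$. The key step is the inequality
\begin{equation}\label{key}
\frac{\min_ip_i}{n-2+\min_ip_i}\le K\le\frac{\max_ip_i}{n-2+\max_ip_i}.
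\end{equation}
We prove it by replacing the group with a fictitious group of two types that has the same first two moments. This is the Gauss--Radau argument used to bound the trace of an inverse matrix \cite{Golub,BaiGolub}.

Equality holds in (\ref{key}) if the $p_i$ are all equal, so assume that they are not. For a finitely supported measure $\nu$ on $[0,1)$ with total mass $n$ and $\int p\,d\nu=1$, put
\begin{align*}
U(\nu)&=\frac12\iint(p-p')^2\,d\nu(p)\,d\nu(p'),\\
Q(\nu)&=\frac12\iint\psi(p)\psi(p')(p-p')^2\,d\nu(p)\,d\nu(p').
\end{align*}
Let $\chi=\int p^2d\nu<1$ and $Y=\int\psi\,d\nu$. The identities $p\psi=\psi-p$ and $p^2\psi=\psi-p-p^2$ give
\begin{equation}\label{UQ}
U=n\chi-1,\qquad Q=Y(Y-1-\chi)-(Y-1)^2=(1-\chi)Y-1 .
\end{equation}
Now let $\nu$ have a unit mass at each $p_i$. Since $p_i-p_j$ is proportional to $z_i-z_j$, we have $K=Q(\nu)/U(\nu)$.

Let $u$ be either the smallest or the largest $p_i$, and set
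\[
A_1=\sum_i(p_i-u)=1-nu,\quad A_2=\sum_i(p_i-u)^2,\quad \beta=\frac{A_1^2}{A_2},\quad v=u+\frac{A_1}{\beta}.
\]
At most $N$ of the numbers $p_i-u$ are nonzero, so $0<\beta\le N$ by the Cauchy--Schwarz inequality. The point $v$ is the average of the $p_i$ with weights $|p_i-u|$, so it lies in $[0,1)$. The measure $\nu^*$ with mass $n-\beta$ at $u$ and mass $\beta$ at $v$ has the same moments of orders $0$, $1$ and $2$ as $\nu$. The function
\[
\psi(p)-\frac{(p-u)(p-v)^2}{(1-u)(1-v)^2(1-p)}
\]
is a quadratic polynomial, because the poles at $p=1$ cancel. It therefore has the same integral under $\nu$ and $\nu^*$, which gives
\[
\int\psi\,d\nu-\int\psi\,d\nu^*=\sum_i\frac{(p_i-u)(p_i-v)^2}{(1-u)(1-v)^2(1-p_i)} .
\]
If $u$ is the smallest $p_i$, this difference is nonnegative, and $v\ge u+A_1/N=(1-u)/N$. Equation (\ref{UQ}) then yields
\[
K\ge\frac{Q(\nu^*)}{U(\nu^*)}=\psi(u)\psi(v)\ge\psi(u)\,\psi\!\left(\frac{1-u}{N}\right)=\frac{u}{n-2+u}.
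\]
If $u$ is the largest $p_i$, the difference is nonpositive and $A_1<0$, so both inequalities are reversed. This proves (\ref{key}). In either case, equality holds when the other $N$ members have equal fitness.

It remains to find the range of $p_i$. With $T=\sum_{j\ne i}z_j\in[0,N]$,
\[
p_i=\frac{1-cz_i+bT}{n+c(r-1)(z_i+T)} .
\]
This decreases with $z_i$, and its derivative in $T$ is $a[1+c(r-1)z_i]/\pi^2>0$. Thus
\[
\frac{1-c}{n+c(r-1)}\le p_i\le\frac{1+rc}{n+Nc(r-1)} .
\]
The minimum is attained by one cooperator among defectors, and the maximum by one defector among cooperators. Substitution in (\ref{key}) and (\ref{K}) gives $\lambda_-\le S\le\lambda_+$, with equality in these two groups, where
\begin{align}
\lambda_-&=\frac c2\,\frac{r[1-(2n-3)c]-N(2n-3-c)}{N^2-Nc+(N-1)rc},\label{lm}\\
\lambda_+&=\frac c2\,\frac{\Phi(r)}{N^2+N(N-1)c(r-1)+rc}.\label{lp}
\end{align}
Here $\Phi(r)=r-r_0+c[r^2-(r_1+1)r+2N(N-1)]$, with
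\[
r_0=(n-1)(2n-3),\qquad r_1=(n-2)(2n-3).
\]
We have $\Phi(0)<0$, $\Phi(r_1)=c(N-1)-(2N-1)<0$ and $\Phi(r_0)>0$. Hence $\Phi$ has a single positive root $r_a$, and $r_1<r_a<r_0$. The conditions $\lambda_->0$ and $\lambda_+<0$ define, respectively, the regions
\begin{align*}
\mathrm{C}&:\quad c<\frac1{2n-3}\ \text{ and }\ r>r_s=\frac{(n-1)(2n-3-c)}{1-(2n-3)c},\\
\mathrm{D}&:\quad r<r_a .
\end{align*}

Finally, consider a population of cooperators and defectors. As the frequency of either type tends to zero, the fraction of mixed groups that hold a single individual of that type tends to one. By (\ref{resp}), the ratio $w\Delta\bar z/\sigma^2$ then tends to $\lambda_-$ or $\lambda_+$. We have proved the following.

\begin{theorem}\label{th:bound}
Let $n\ge3$, $0<c\le1$ and $r>1$. Under the midparent rule, every distribution of the trait on $[0,1]$ satisfies
\[
\lambda_-\sigma^2\le w\,\Delta\bar z\le\lambda_+\sigma^2 ,
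\]
and neither constant can be improved. In particular, whenever $\sigma^2>0$, the mean trait increases in region C and decreases in region D.
\end{theorem}

\subsection{Haploid inheritance}

Before turning to diploids, we complete the analysis of the haploid model. Let $q$ be the frequency of cooperators. Let $K_j$ and $S_j$ refer to a group with $j+1$ cooperators and $l+1$ defectors, where $j+l=n-2$. Equation (\ref{resp}) becomes
\begin{equation}\label{hap}
w\,\Delta q=q(1-q)\sum_{j=0}^{n-2}\binom{n-2}{j}q^j(1-q)^{n-2-j}S_j ,
\end{equation}
with $S_0=\lambda_-$ and $S_{n-2}=\lambda_+$. These two numbers decide the linear stability of $q=0$ and $q=1$, so our regions C and D are those of \cite{FS}.

As in the theory of multiplayer games \cite{Pena}, the interior fixed points can be read from the coefficients $S_j$. The fitnesses in the group are $f_c=1-c+jb$ and $f_d=1+(j+1)b$, and
\[
\frac1{K_j}=\frac{[jf_c+(l+1)f_d]\,[(j+1)f_c+lf_d]}{f_cf_d}
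=N^2-\frac{aj(j+1)}{1+(j+1)b}+\frac{al(l+1)}{1-c+jb},
\]
with $K_0=0$ if $c=1$. The right side decreases strictly with $j$, so $S_j$ increases strictly with $j$. The sum in (\ref{hap}) therefore increases strictly with $q$, and changes sign at most once. If it does so at $q^*$, orbits move away from $q^*$ on both sides. In all cases every orbit is monotone and converges to a fixed point.

\begin{theorem}\label{th:hap}
Consider the haploid model with $n\ge3$ and $0<q_0<1$. If $\lambda_-\ge0$, then $q_t\to1$. If $\lambda_+\le0$, then $q_t\to0$. Otherwise there is exactly one interior fixed point $q^*$, and $q_t\to1$ for $q_0>q^*$ while $q_t\to0$ for $q_0<q^*$.
\end{theorem}

This proves the global picture that was inferred in \cite{FS} from local stability and numerical solutions.

\subsection{Diploid inheritance}\label{sec:dip}

With several loci, a monotone mean does not identify the limit of the population. We must exclude, for instance, that an altruistic allele is eliminated along with selfish alleles linked to it. Consider an orbit of the additive diploid model with
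\begin{equation}\label{sum}
\sum_t\sigma_t^2<\infty .
\end{equation}
As in the classical additive case \cite{Ewens,NHB}, we first use the decay of linkage disequilibrium once selection has died out.

The trait takes finitely many values. If $\delta_0$ is the smallest gap between them, then $\E|d|\le\E|z_1-z_2|\le2\sigma^2/\delta_0$. By (\ref{lip}), the law of the parents differs from $P_t\otimes P_t$ by $O(\sigma_t^2)$ in total variation. Thus each generation differs by $O(\sigma_t^2)$ from a generation of random mating without selection. In particular, the changes of the allele frequencies are absolutely summable, so these frequencies converge.

Let $X_\ell$ and $Y_\ell$ be the effects at locus $\ell$ on the two haplotypes of a random individual, with the haplotypes listed in random order. Put $V_{\ell k}=\Cov(X_\ell,X_k)$ and $W_{\ell k}=\Cov(X_\ell,Y_k)$, so that $\sigma^2=2\sum_{\ell,k}(V_{\ell k}+W_{\ell k})$. Comparison with random mating gives $W_{\ell k}(t+1)=O(\sigma_t^2)$ for all $\ell,k$, and
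\[
V_{\ell k}(t+1)=(1-\theta_{\ell k})V_{\ell k}(t)+\theta_{\ell k}W_{\ell k}(t)+O(\sigma_t^2)\qquad(\ell\ne k).
\]
All these covariances therefore tend to zero. Since $\sigma_t^2\to0$, so does every $V_{\ell\ell}$. The alleles at a locus have distinct effects and convergent frequencies, so one of them fixes. The population thus converges to a homozygote $g^*/g^*$. Let $z_*$ be its trait, and put $w_*=1+c(r-1)z_*$.

We next compute the growth rate of a rare type with trait $z_*+\delta$, where $\delta\ne0$. Let $J^\delta$ and $S^\delta$ be the values of $J_{12}$ and $S$ in the group $(z_*+\delta,z_*,\dots,z_*)$. By (\ref{omega}), $\omega_t(z_*+\delta,z_*)$ tends to $\rho=NJ^\delta/(2w_*)$. To evaluate $\rho$, apply (\ref{resp}) to an auxiliary population in which the traits $z_*+\delta$ and $z_*$ have frequencies $q$ and $1-q$. A random parent is of the first type with probability $q\rho+O(q^2)$. The two sides of (\ref{resp}) are then $w_*q\delta(\rho-1)+O(q^2)$ and $q\delta^2S^\delta+O(q^2)$, so
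\begin{equation}\label{rho}
\rho=1+\frac{\delta S^\delta}{w_*}.
\end{equation}

Let $\alpha$ be an allele at locus $\ell$ whose effect differs by $\delta\ne0$ from that of the allele in $g^*$. Let $g$ be the haplotype obtained by substituting $\alpha$ into $g^*$. We claim that the genotype $g/g^*$ is present at arbitrarily late times. Every genotype that is present reproduces, so $\alpha$ is present in every generation, and $g^*/g^*$ is present in all late generations. A mating of $g^*/g^*$ with a carrier of $\alpha$ produces some genotype $h/g^*$ in which $h$ carries $\alpha$. Suppose that $h$ differs from $g^*$ at another locus $k$. Since $\theta_{\ell k}>0$, the genotype $h/g^*$ produces with positive probability a gamete that carries $\alpha$ and differs from $g^*$ at fewer loci than $h$ does. Repeated matings with $g^*/g^*$ therefore produce $g/g^*$, as claimed.

Let $y_t$ be the frequency of $g/g^*$. Half of the offspring of its matings with $g^*/g^*$ are again $g/g^*$, and the parents can be listed in two orders. Hence
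\[
y_{t+1}\ge y_t\,P_t(g^*/g^*)\,\omega_t(z_*+\delta,z_*)=[\rho+o(1)]\,y_t .
\]
Since $y_t\to0$, we must have $\rho\le1$. By (\ref{rho}), $\delta S^\delta\le0$ for every allele that does not fix. As $|\delta|\le\epsilon$, this gives the following criterion.

\begin{lemma}\label{lem}
Consider an orbit of the additive diploid model that satisfies (\ref{sum}). If $S>0$ in every group whose traits differ by at most $\epsilon$, then altruism fixes. If $S<0$ in every such group, then altruism is lost.
\end{lemma}

In region C we have $S\ge\lambda_->0$ in every group, and Theorem \ref{th:bound} gives $\sum_t\sigma_t^2\le r/\lambda_-$, because $w\le r$ and $0\le\bar z\le1$. In region D we have $S\le\lambda_+<0$ and $\sum_t\sigma_t^2\le r/|\lambda_+|$. Lemma \ref{lem} applies in both cases.

\begin{theorem}\label{th:dip}
Consider the additive diploid model with $n\ge3$, any finite number of loci and alleles, and any positive recombination rates. For every initial distribution of genotypes, altruism fixes if $(c,r)$ lies in region C and is lost if $(c,r)$ lies in region D.
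\end{theorem}

\section{Unlinked loci of small effect}\label{sec:poly}

Between regions C and D the outcome depends on the genetics. Here we suppose that the loci are unlinked, meaning that they segregate independently, and that $\epsilon$ is small. The trait may still range over all of $[0,1]$, and $c$ need not be small. The letter $C$ denotes constants that depend only on $n$, $c$ and $r$. In particular, they do not depend on the number of loci.

Every $\psi_i$ equals $1/N$ in a group with equal traits, and $K$ is a weighted average of the products $\psi_i\psi_j$. Consequently
\begin{equation}\label{Sinf}
|S-S_*|\le C\left(\max_iz_i-\min_iz_i\right),\qquad S_*=-c+\frac a{2N}=\frac{c(r-r_0)}{2N^2}.
\end{equation}
Let $M_k=\E|d|^k$. For an integer $m\ge4$ to be chosen below, put $R=M_m/\sigma^2\le1$, with $R=0$ if $\sigma=0$. H\"older's inequality gives $M_3\le\sigma^2R^{1/(m-2)}$. Since $s\le\max_iz_i-\min_iz_i\le2\max_i|d_i|$, Eqs.\ (\ref{resp}) and (\ref{Sinf}) imply
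\begin{equation}\label{approx}
|w\,\Delta\bar z-S_*\sigma^2|\le CM_3\le C\sigma^2R^{1/(m-2)} .
\end{equation}
So the sign of $r-r_0$ determines the direction of evolution once $R$ is small. A small variance would not suffice, as a population of defectors with rare cooperators shows. Our task is to prove that
\begin{equation}\label{goal}
\limsup_{t\to\infty}R_t\le C\epsilon .
\end{equation}

\subsection{Recurrence for the moments}\label{sec:mom}

A prime denotes the next generation, and $\E'$ is the expectation over a random offspring and its parents. As in the infinitesimal model \cite{Fisher,BEV}, we split the trait of the offspring into a midparent part and a segregation part,
\[
z'=\bar z+D+\xi,\qquad D=\frac{d_1+d_2}2 .
\]
Given the parents, $\xi$ is a sum of independent terms, two for each locus $\ell$. Each term has a random sign and a fixed size of at most $\epsilon_\ell/2$. By (\ref{eps}), the conditional variance of $\xi$ is at most $\epsilon/4$. Its conditional fourth moment is at most three times the square of that variance. Therefore
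\begin{equation}\label{seg}
\sigma'^2=\Var'(D)+\E'\xi^2,\qquad \E'\xi^2\le\frac\epsilon4,\qquad \E'\xi^4\le\epsilon\,\E'\xi^2\le\epsilon\sigma'^2 .
\end{equation}
Also, $\E'D=\Delta\bar z$, and $|\Delta\bar z|\le C\sigma^2$ because $S$ is bounded.

We use two elementary inequalities,
\begin{align*}
|D|^m&\le(2/3)^m\left(|d_1|^m+|d_2|^m\right)+9d_1^2d_2^2,\\
|x+y|^m&\le(9/8)^m|x|^m+9^m|y|^m .
\end{align*}
For the first, suppose $|d_2|\le|d_1|\le1$. If $|d_2|\le|d_1|/3$, then $|D|\le2|d_1|/3$. Otherwise $|D|^m\le d_1^4\le9d_1^2d_2^2$. For the second, distinguish whether or not $|y|\le|x|/8$. We take $x=D$ and $y=\xi-\Delta\bar z$, so that $x+y=z'-\bar z'$ and $|y|^m\le2^m[\xi^4+(\Delta\bar z)^2]$. Using $\omega\le\Lambda$ and (\ref{seg}), we obtain
\begin{equation}\label{Mm}
M_m'\le2\Lambda(3/4)^mM_m+C(m)\left(\sigma^4+\epsilon\sigma'^2\right),
\end{equation}
where $C(m)$ depends only on $m$, $n$, $c$ and $r$.

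If $c<1$, then $J_{12}$ is positive on $[0,1]^n$, so there is $\kappa=\kappa(n,c,r)\in(0,1/4]$ such that $\omega\ge2\kappa$ in every population. If $c=1$, set $\kappa=1/4$. Now fix $m\ge4$ so that $2\Lambda(3/4)^m\le\kappa/2$. Dividing (\ref{Mm}) by $\sigma'^2$, we find a constant $C_1=C_1(n,c,r)$ such that
\begin{equation}\label{Rrec}
\sigma'^2\ge\kappa\sigma^2\quad\Longrightarrow\quad R'\le\frac R2+C_1(\sigma^2+\epsilon).
\end{equation}
This remains true if $\sigma$ or $\sigma'$ vanishes.

\subsection{Initial Hardy--Weinberg and linkage equilibrium}\label{sec:LE}

Suppose that the alleles of a random individual are independent at $t=0$, with arbitrary frequencies. Then $z$ is a sum of independent terms, two of range at most $\epsilon_\ell$ for each locus. It follows that $\sigma_0^2\le\epsilon/4$ and $M_4\le3\sigma_0^4+\epsilon^2\sigma_0^2$, so $R_0\le2\epsilon$. Put $B=\max(2,4C_1)$. We show that, for $\epsilon$ small enough, the conditions
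\begin{equation}\label{cone}
\sigma^2\le\epsilon,\qquad R\le B\epsilon
\end{equation}
pass from one generation to the next.

We have $\E D^2=\sigma^2/2$. By (\ref{lip}) and H\"older's inequality, $|\E'D^2-\sigma^2/2|\le CM_3$. In addition, $(\E'D)^2\le C\sigma^4\le CM_3$. Under (\ref{cone}) we thus have
\[
\left|\Var'(D)-\frac{\sigma^2}2\right|\le C(B\epsilon)^{1/(m-2)}\sigma^2\le\frac{\sigma^2}4 ,
\]
provided $\epsilon$ is below a bound that depends only on $n$, $c$ and $r$. Equation (\ref{seg}) gives $\sigma^2/4\le\sigma'^2\le3\sigma^2/4+\epsilon/4\le\epsilon$. Then (\ref{Rrec}) gives $R'\le B\epsilon/2+2C_1\epsilon\le B\epsilon$. Hence (\ref{cone}) holds for all $t$, which proves (\ref{goal}). Independence of the alleles was used only at $t=0$.

\subsection{Arbitrary initial populations}

Now let $n\ge4$ and $c<1$, with no assumption on the initial state. If $r\le r_1$, then $(c,r)$ lies in region D and altruism is lost by Theorem \ref{th:dip}. We may therefore suppose $r>r_1$, so that
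\[
\gamma=\frac cb=\frac Nr<\frac{N}{(N-1)(2N-1)}\le\frac3{10}.
\]
We show that selection cannot maintain a large variance. Shift the trait to $x_i=z_i+1/(Nb-c)>0$, and put $X=\sum_ix_i$ and $\bar x=\E x_1$. Equation (\ref{fit}) becomes $f_i=b(X-x_i)-cx_i$. Hence $w=b(N-\gamma)\bar x$, and
\[
0\le f_i\le b(X-x_i),\qquad \pi-f_i=b(N-1-\gamma)X+ax_i\ge b(N-1-\gamma)X .
\]
Inserting these bounds in (\ref{J}) gives
\[
J_{12}\le\frac{2b}{N-1-\gamma}\,\frac{(X-x_1)(X-x_2)}{X}
\le\frac{2b}{N-1-\gamma}\left(\sum_{i\ge3}x_i+\frac{x_1x_2}{x_1+x_2}\right).
\]
Multiply by $D^2$ and take expectations. The first term in parentheses contributes $(N-1)\bar x\sigma^2/2$. For the second, the Cauchy--Schwarz inequality gives
\[
\frac{x_1x_2}{x_1+x_2}(d_1+d_2)^2\le x_2d_1^2+x_1d_2^2 ,
\]
so it contributes at most $\bar x\sigma^2/2$. By (\ref{omega}),
\begin{equation}\label{contr}
\Var'(D)\le\E'D^2\le\frac{N^2}{2(N-1-\gamma)(N-\gamma)}\,\sigma^2\le\frac{50}{51}\,\sigma^2 .
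\end{equation}
The last step holds because the fraction increases with $\gamma$, decreases with $N$, and equals $50/51$ at $N=3$, $\gamma=3/10$.

Equations (\ref{seg}) and (\ref{contr}) give $\limsup_t\sigma_t^2\le13\epsilon$. Since $\omega\ge2\kappa$, we also have
\[
\sigma'^2\ge\Var'(D)=\min_y\E'(D-y)^2\ge2\kappa\min_y\E(D-y)^2=\kappa\sigma^2 .
\]
Thus (\ref{Rrec}) applies in every generation, and $\limsup_tR_t\le28C_1\epsilon$. This is (\ref{goal}).

\subsection{The threshold}\label{sec:thr}

Let $r\ne r_0$ and suppose that (\ref{goal}) holds. If $\epsilon$ is small enough in terms of $n$, $c$ and $r$, then (\ref{approx}) gives $|w\Delta\bar z-S_*\sigma^2|\le|S_*|\sigma^2/2$ for all large $t$. The mean trait is then eventually monotone, with steps of size at least $|S_*|\sigma_t^2/(2r)$, and so (\ref{sum}) holds. For small $\epsilon$, Eq.\ (\ref{Sinf}) also shows that $S$ has the sign of $S_*$ in every group whose traits differ by at most $\epsilon$. Lemma \ref{lem} completes the proof of the following theorem.

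\begin{theorem}\label{th:poly}
Let $n\ge3$, $0<c\le1$ and $r>1$, with $r\ne r_0=(n-1)(2n-3)$. There is $\epsilon_0=\epsilon_0(n,c,r)>0$ with the following property. Consider an additive diploid model with unlinked loci and $\epsilon\le\epsilon_0$, and suppose that either
\begin{itemize}
\item[(a)] the initial population is in Hardy--Weinberg and linkage equilibrium, with arbitrary allele frequencies, or
\item[(b)] $n\ge4$, $c<1$, and the initial population is arbitrary.
\end{itemize}
Then altruism fixes if $r>r_0$ and is lost if $r<r_0$.
\end{theorem}

Some bound on the effects is necessary. Take a single locus with two alleles of effects $0$ and $1/2$. Near the selfish state, altruistic homozygotes are produced only at second order, so the linearized recurrence has eigenvalues $0$ and $\rho$, the growth rate of the heterozygote. A lone heterozygote is equivalent to a lone cooperator with cost $c/2$. Hence $\rho=1+\lambda_-$, with $c$ replaced by $c/2$ in (\ref{lm}). If $c\ge2/(2n-3)$, the selfish state is therefore locally stable for every $r$.

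\section{Discussion}\label{sec:disc}

For additive traits, the question of Fontanari and Santos \cite{FS} has a positive answer. Their condition for the invasion of a single haploid cooperator makes the mean trait increase in every variable population, and it forces the fixation of the most altruistic diploid genotype that the available alleles can form. The reason is inequality (\ref{key}), which shows that no group has a smaller selection coefficient than a group with one full cooperator among full defectors.

The same fact shows that the haploid model understates how easily altruism originates. For $n=4$, rare haploid cooperators cannot invade if $c\ge0.2$, however large $r$ is, and at $c=0.1$ they need $r>29.4$. Suppose instead that the same difference in behavior is spread evenly over sufficiently many unlinked loci, initially in Hardy--Weinberg and linkage equilibrium. By Theorem \ref{th:poly}, the population then evolves from almost complete defection to complete cooperation whenever $r>15$, even at $c=1$.

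As in \cite{FS}, strong altruism refers here to the payoffs (\ref{fit}). The term $aNK/2$ in the selection coefficient is an indirect return to the altruist: the companions she helps need a mate, and she is one of the candidates. Equation (\ref{rho}) shows that a rare altruist spreads when this return exceeds her cost.

Several restrictions remain. We have not treated dominance, epistasis, mutation or finitely many groups. Theorem \ref{th:poly} requires unlinked loci, excludes $r=r_0$, and gives no useful numerical value for $\epsilon_0$. For $n=3$ or $c=1$, we have not proved it for arbitrary initial states outside regions C and D. Dominance and epistasis break the midparent rule, so that part of the question in \cite{FS} remains open.

\appendix

\section{Dioecious populations}\label{app}

The haploid model with separate sexes was studied by simulation in \cite{FS}, where dioecy was observed to favor cooperation. Here we prove the corresponding statement for diploids with loci of small effect.

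Each individual is male or female with probability $1/2$, independently of everything else. A group of one sex leaves no offspring. This event is independent of the traits, so we condition on the presence of both sexes and write $\langle\cdot\rangle$ for the resulting average over the sexes. The group produces on average $\pi$ offspring. The father is drawn from the males and the mother from the females, each in proportion to fitness, and the only member of a sex is drawn with certainty.

Let $J_{ij}$ again be the mean number of offspring of the pair $\{i,j\}$, now averaged over the sexes. These functions are symmetric under relabeling of the members and sum to $\pi$. They are smooth, because every denominator is a sum of at least two fitnesses, and they are positive when all fitnesses are positive. Hence (\ref{omega}), (\ref{lip}) and the positivity of all matings remain valid.

Let $k$ be the number of males, and let $\hat z$, $\hat v$ and $\hat f$ be their mean trait, their trait variance (with divisor $k$) and their mean fitness. The expected trait of the father is $\hat z-a\hat v/\hat f$, where $\hat v/\hat f$ is read as zero if $k=1$. By symmetry, the mother has the same expected trait after averaging over the sexes. Given $k$, the males are a simple random sample of the group. Therefore
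\[
\langle\hat z\rangle=\frac1n\sum_iz_i,\qquad \langle\hat v\rangle=(1-H)s^2,\qquad
H=\left\langle\frac1k\right\rangle=\frac1{2^n-2}\sum_{k=1}^{n-1}\binom nk\frac1k .
\]
Since $\E[\pi(\langle\hat z\rangle-\bar z)]=c(r-1)\sigma^2$, Eq.\ (\ref{resp}) holds with
\[
S=\frac{c(r-1)}n-\frac a{s^2}\left\langle\hat v\,\frac{\pi}{n\hat f}\right\rangle .
\]
For $k\ge2$, the ratio $\pi/(n\hat f)$ is smooth and equals one when all traits are equal. Thus the inequality in (\ref{Sinf}) holds with
\[
S_*=\frac{c(r-1)}n-a(1-H)=\frac{c(nH-1)}{nN}(r-r_d),\qquad r_d=\frac{N(n+1-nH)}{nH-1},
\]
where we set $S=S_*$ if $s=0$. Jensen's inequality gives $H>1/\langle k\rangle=2/n$. Hence $S_*$ has the sign of $r-r_d$, and $r_d<N^2$.

The proof of Lemma \ref{lem}, the bound (\ref{approx}) and Sections \ref{sec:mom}, \ref{sec:LE} and \ref{sec:thr} use only the properties just verified. They therefore give the following result.

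\begin{theorem}
In the dioecious model, Theorem \ref{th:poly} holds under hypothesis (a) with $r_0$ replaced by $r_d$. For every $n\ge3$ we have $r_d<(n-1)^2<r_0$.
\end{theorem}

For $n=4$, separate sexes lower the threshold from $15$ to $165/29\approx5.69$.

\end{document}
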